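# A SHORT CONVERGENCE PROOF FOR AN APPROXIMATE BUNDLE METHOD FOR VARIATIONAL INEQUALITIES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the convergence theorem of Shen and Pang for their approximate bundle method in a Hilbert space. As in that theorem, the operator is monotone and bounded on bounded sets, the problem has a solution and a suitable gap function, and infinitely many serious steps are made. The stepsize parameters are nonincreasing and square summable, but not summable. The earlier proof bounds the length of each step by a multiple of the stepsize and then invokes a lemma of Cohen and Zhu. We show that this bound is unnecessary: the theorem follows by summation from one inequality for a serious step. For the geometrically decreasing errors that the method prescribes, the proof uses no subgradients, so the hypothesis that they are bounded can be removed.

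**Keywords:** generalized variational inequality; bundle method; inexact function values; gap function; Bregman distance.

**2000 AMS Subject Classification:** 49J40; 90C25; 65K10

## 1. Introduction

Throughout, $H$ is a real Hilbert space, $\varphi:H\to R\cup\{+\infty\}$ is proper, convex and lower semicontinuous (l.s.c.), and $C\subseteq\operatorname{int}(\operatorname{dom}\varphi)$ is nonempty, closed and convex. Given a monotone multivalued operator $F$ on $H$, we are concerned with the problem

$$
\text{(P)}\qquad
\begin{cases}
\text{find } x^*\in C \text{ and } r^*\in F(x^*) \text{ with}\\
\langle r^*,x-x^*\rangle+\varphi(x)-\varphi(x^*)\ge 0\quad\text{for all } x\in C.
\end{cases}
$$

Cohen's auxiliary problem principle [1] reduces (P) to a sequence of strongly convex minimization problems involving $\varphi$. Salmon, Strodiot and Nguyen [2] replaced $\varphi$ in these problems by a piecewise linear model, which is refined until a descent test is passed. Shen and Pang [3] allowed the model and the test to use approximate values and subgradients. For an extension of [2] to equilibrium problems see [4], and for more recent inexact variants see [5, 6].

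The main result of [3] is its Theorem 3.2. For normalized diminishing stepsizes, an operator that is bounded on bounded sets, and a suitable gap function $l$, it states that an infinite sequence of serious iterates $x^k$ is bounded and satisfies $l(x^k)\to0$. Further hypotheses give weak or strong convergence.

The only proof of this theorem known to us is the one in [3], which is modelled on [2]. It has four parts.

1. A Lyapunov estimate gives $\sum\lambda_kl(x^k)<\infty$, where $\lambda_k$ is the stepsize parameter.
2. The bound $\|x^{k+1}-x^k\|=O(\lambda_k)$ is derived from boundedness of the approximate subgradients of $\varphi$ and a further condition on the models, called (AC4).
3. A lemma quoted from Cohen and Zhu [7] then gives $l(x^k)\to0$.
4. Convergence of the iterates is referred to [2].

Our observation is that the descent test makes the second part unnecessary. Fix a solution $(x^*,r^*)$ and let $f(x)\ge0$ be the left-hand side of the inequality in (P). A long serious step forces $f$ to fall by at least as much as the Lipschitz function $l$ can rise. So, however long the step is, $f+l$ increases by at most $O(\lambda_k)$ plus the evaluation error. Squaring this inequality gives $l(x^k)\to0$ by the same summation that proves boundedness. This replaces the third part as well.

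Several ingredients are borrowed. The function $f$, and the telescoping of its values weighted by the stepsizes, come from the Lyapunov function of [2, 3]. We use the three-point identity of Chen and Teboulle [8], the summation of decreases that is customary for bundle methods [9], and the deterministic case of the Robbins–Siegmund lemma [10]. That a one-sided bound on increments suffices in lemmas of Cohen–Zhu type is known from Alber, Iusem and Solodov [11]. Passing to squares is a familiar device for stochastic gradient methods; compare [12]. The argument for uniqueness of the weak limit point is Opial's [13], in Bregman form.

Section 2 recalls the algorithm and proves the inequality for a serious step. Section 3 deduces the convergence theorem. No result of [2], [3] or [7] is used in the proofs.

## 2. The approximate bundle algorithm for problem (P)

Let $h:H\to R$ be an auxiliary function, and write

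$$
D(z,x)=h(z)-h(x)-\langle\nabla h(x),z-x\rangle .
$$

**Assumption A:**

- Problem (P) has a solution, and $F$ is monotone with nonempty values on $C$.
- $h$ is continuously differentiable and strongly convex on $C$ with modulus $\beta>0$, so that $D(z,x)\ge\frac\beta2\|z-x\|^2$ for $x,z\in C$.

The method of [3] evaluates $\varphi$ with the tolerances

$$
\varepsilon_i=\gamma^i\varepsilon_0,\qquad \varepsilon_0\ge0,\quad 0<\gamma<1; \tag{2.1}
$$

see [3, (2.2)]. At the trial point $y^i$ and the current iterate $x^k$ it uses numbers $\tilde\varphi_y^i$ and $\tilde\varphi_x^k$ with

$$
\varphi(y^i)-\varepsilon_i\le\tilde\varphi^i_y\le\varphi(y^i),\qquad
\varphi(x^k)-\varepsilon^k\le\tilde\varphi^k_x\le\varphi(x^k),
$$

where $\varepsilon^k$ is the smallest tolerance used before $y^i$ is evaluated.

A *model* is a maximum of finitely many continuous affine minorants of $\varphi$. In [3] these minorants come from approximate subgradients at earlier trial points. Here any choice is allowed.

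**Approximate Bundle Algorithm ([3]):**

The data are $x^0\in C$, $r^0\in F(x^0)$, $m\in(0,1)$ and stepsizes $\mu_k>0$. Start with $y^0=x^0$, $k=0$, $i=1$.

**Step 1:** Select a model $\theta^i_a$ and compute

$$
y^i=\operatorname*{argmin}_{x\in C}\big\{\theta_a^i(x)+\langle r^k,x-x^k\rangle+\mu_k^{-1}D(x,x^k)\big\}.
$$

**Step 2:** If

$$
\tilde\varphi_x^k-\tilde\varphi_y^i\ge m\big(\tilde\varphi_x^k-\theta_a^i(y^i)\big)+(1-m)\langle r^k,y^i-x^k\rangle, \tag{2.2}
$$

make a *serious step*: put $x^{k+1}=y^i$, pick $r^{k+1}\in F(x^{k+1})$ and increase $k$ by one.

**Step 3:** Increase $i$ by one and return to Step 1.

For a serious step $x^{k+1}=y^i$, let $\theta_k=\theta^i_a$ be the accepted model, and let $\delta_k=\varphi(x^{k+1})-\tilde\varphi_y^i$ be the error in the accepted value. Since $i\ge k+1$, we have $0\le\delta_k\le\gamma^{k+1}\varepsilon_0$. Hence

$$
\sum_k\delta_k<\infty. \tag{2.3}
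$$

We also put

$$
d_k=\|x^{k+1}-x^k\|,\qquad
G_k(z)=\langle r^k,x^k-z\rangle+\varphi(x^k)-\varphi(z),\qquad
p_k=\frac{G_k(x^{k+1})+\delta_k}{m}.
$$

**Proposition 2.1.** *Under Assumption A, every serious step satisfies*

$$
D(z,x^{k+1})+D(x^{k+1},x^k)+\mu_kG_k(z)\le D(z,x^k)+\mu_kp_k\qquad\text{for all } z\in C. \tag{2.4}
$$

*In particular, the choice $z=x^k$ gives $\beta d_k^2\le\mu_kp_k$, so $p_k\ge0$.*

**Proof.** The test (2.2) can be written as

$$
m\big[\tilde\varphi_x^k-\theta_k(x^{k+1})+\langle r^k,x^k-x^{k+1}\rangle\big]
\le\tilde\varphi_x^k-\tilde\varphi_y^i+\langle r^k,x^k-x^{k+1}\rangle .
$$

As $m<1$, this remains true when $\tilde\varphi_x^k$ is raised to $\varphi(x^k)$ on both sides. The right-hand side then equals $mp_k$, so

$$
\varphi(x^k)-\theta_k(x^{k+1})+\langle r^k,x^k-x^{k+1}\rangle\le p_k. \tag{2.5}
$$

The definition of $D$ and the optimality condition for Step 1 give, for $z\in C$,

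$$
\begin{aligned}
D(z,x^{k+1})+D(x^{k+1},x^k)-D(z,x^k)
&=\langle\nabla h(x^k)-\nabla h(x^{k+1}),z-x^{k+1}\rangle\\
&\le\mu_k\big[\theta_k(z)-\theta_k(x^{k+1})+\langle r^k,z-x^{k+1}\rangle\big].
\end{aligned} \tag{2.6}
$$

By $\theta_k(z)\le\varphi(z)$ and (2.5), the last bracket is at most $p_k-G_k(z)$. ∎

## 3. Convergence analysis

As in [3, Section 3], we consider a run with infinitely many serious steps and with stepsizes

$$
\mu_k=\lambda_k/\eta_k,\qquad \eta_k=\max\{1,\|r^0\|,\dots,\|r^k\|\},\qquad\lambda_k>0. \tag{3.1}
$$

We need one elementary fact about nonnegative sequences:

$$
\text{if } a_{k+1}+b_k\le a_k+c_k \text{ and } \sum c_k<\infty,\ \text{ then } \{a_k\}\text{ converges and }\sum b_k<\infty. \tag{S}
$$

Indeed, $a_k+\sum_{j\ge k}c_j$ is nonnegative and falls by at least $b_k$ at step $k$.

For any solution $(x^*,r^*)$ of (P), put

$$
f(x)=\langle r^*,x-x^*\rangle+\varphi(x)-\varphi(x^*),\qquad \rho_k=\|r^k-r^*\|.
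$$

By (P) and the monotonicity of $F$,

$$
0\le f(x^k)\le G_k(x^*). \tag{3.2}
$$

The next lemma will be used twice, first with $L=0$ and then with $L$ a Lipschitz constant of the gap function.

**Lemma 3.1.** *Under Assumption A, for every $L\ge0$ and every $k$,*

$$
f(x^{k+1})+\frac m2p_k+Ld_k\le f(x^k)+\frac{(L+\rho_k)^2}{2m\beta}\,\mu_k+\delta_k. \tag{3.3}
$$

**Proof.** By the definitions of $p_k$ and $f$,

$$
f(x^{k+1})+mp_k=f(x^k)+\langle r^k-r^*,x^k-x^{k+1}\rangle+\delta_k\le f(x^k)+\rho_kd_k+\delta_k .
$$

Since $d_k\le\sqrt{\mu_kp_k/\beta}$, the arithmetic–geometric mean inequality gives

$$
(L+\rho_k)d_k\le\frac m2p_k+\frac{(L+\rho_k)^2}{2m\beta}\,\mu_k .
$$

Adding the two inequalities gives (3.3). ∎

**Proposition 3.1.** *Let Assumption A hold, let $\{\lambda_k\}$ be nonincreasing, and suppose that $\sum\lambda_k^2<\infty$ and $\sum\lambda_k\delta_k<\infty$. Then $\{x^k\}$ is bounded. Moreover, for every solution $x^*$, the sequence $\{D(x^*,x^k)\}$ converges and $\sum\mu_kG_k(x^*)<\infty$.*

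**Proof.** By (3.1), $\mu_{k+1}\le\mu_k\le\lambda_k$ and $\mu_k\rho_k\le(1+\|r^*\|)\lambda_k$. Take $L=0$ in (3.3), multiply by $\mu_k$ and use $f(x^{k+1})\ge0$:

$$
\mu_{k+1}f(x^{k+1})+\frac m2\mu_kp_k\le\mu_kf(x^k)+\frac{(1+\|r^*\|)^2}{2m\beta}\lambda_k^2+\lambda_k\delta_k .
$$

Hence $\sum\mu_kp_k<\infty$ by (S). Since $G_k(x^*)\ge0$, we can now apply (S) to (2.4) with $z=x^*$. It shows that $\{D(x^*,x^k)\}$ converges and $\sum\mu_kG_k(x^*)<\infty$. Boundedness follows from $\frac\beta2\|x^k-x^*\|^2\le D(x^*,x^k)$. ∎

The hypothesis on the gap function is the same as in [3].

**Assumption I:** There are a solution $x^*$ of (P), a constant $\alpha>0$ and a function $l$ on $C$ such that:

(i) $\alpha\, l(x)\le\langle r,x-x^*\rangle+\varphi(x)-\varphi(x^*)$ whenever $x\in C$ and $r\in F(x)$;

(ii) $l\ge0$, and the zeros of $l$ are exactly the solutions of (P);

(iii) $l$ is weakly l.s.c. on $C$, and is Lipschitz on each bounded subset of $C$.

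We can now prove the main result, which contains [3, Theorem 3.2].

**Theorem 3.1.** *Let the algorithm of Section 2, with stepsizes (3.1), make infinitely many serious steps. Suppose that:*

- *Assumptions A and I hold;*
- *$F$ maps bounded subsets of $C$ to bounded sets;*
- *$\{\lambda_k\}$ is nonincreasing, $\sum\lambda_k=\infty$ and $\sum\lambda_k^2<\infty$.*

*Then:*

*(a) $\{x^k\}$ is bounded, $l(x^k)\to0$, and every weak limit point of $\{x^k\}$ solves (P).*

*(b) If $\nabla h$ is weakly continuous on $C$, then $\{x^k\}$ converges weakly to a solution.*

*(c) If $l$ is strongly convex on $C$, then $x^*$ is the only solution and $x^k\to x^*$ in norm.*

**Proof.** (a) By (2.3), Proposition 3.1 applies. Thus $\{x^k\}$ is bounded, and so are $\{r^k\}$, $\{\rho_k\}$ and $\{\eta_k\}$. In particular, $\sum\mu_k=\infty$.

Form $f$ with the solution $x^*$ of Assumption I, and put

$$
u_k=\min\{1,\ f(x^k)+l(x^k)\}.
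$$

By (3.2) and Assumption I, $0\le u_k\le(1+\alpha^{-1})G_k(x^*)$. Therefore $\sum\mu_ku_k<\infty$.

Let $L$ be a Lipschitz constant of $l$ on $\{x^k\}$, so that $l(x^{k+1})\le l(x^k)+Ld_k$. Add this to (3.3); the terms $Ld_k$ cancel. With $K=\sup_k(L+\rho_k)^2/(2m\beta)$, we see that $f+l$ increases by at most $K\mu_k+\delta_k$ from $x^k$ to $x^{k+1}$. Truncation at $1$ preserves this bound, so

$$
u_{k+1}\le u_k+K\mu_k+\delta_k. \tag{3.4}
$$

Squaring and using $u_k\le1$, we obtain

$$
u_{k+1}^2\le u_k^2+\big[2K\mu_ku_k+2\delta_k+(K\mu_k+\delta_k)^2\big].
$$

The bracket is summable, so $\{u_k\}$ converges by (S). Its limit is $0$, because $\sum\mu_ku_k<\infty$ while $\sum\mu_k=\infty$. Hence $l(x^k)\to0$.

A weak limit point $\bar x$ of $\{x^k\}$ lies in the closed convex set $C$, and weak lower semicontinuity gives $l(\bar x)\le0$. So $\bar x$ solves (P) by Assumption I(ii).

(b) Let $z_1,z_2$ be weak limit points. Both are solutions, so Proposition 3.1 shows that

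$$
\langle\nabla h(x^k),z_1-z_2\rangle=h(z_1)-h(z_2)-D(z_1,x^k)+D(z_2,x^k)
$$

converges. Evaluating its limit along subsequences that converge weakly to $z_1$ and to $z_2$, we get

$$
0=\langle\nabla h(z_1)-\nabla h(z_2),z_1-z_2\rangle\ge\beta\|z_1-z_2\|^2 .
$$

The bounded sequence $\{x^k\}$ thus has exactly one weak limit point, and converges weakly to it.

(c) Let $\sigma>0$ be a modulus of strong convexity of $l$. Since $l(x^*)=0$, every $x\in C$ satisfies

$$
0\le l\Big(\frac{x+x^*}2\Big)\le\frac12\,l(x)-\frac\sigma8\|x-x^*\|^2 .
$$

So $x^*$ is the only zero of $l$, and $\|x^k-x^*\|^2\le4\,l(x^k)/\sigma\to0$. ∎

**Remark 3.1.** Theorem 3.2 of [3] also assumes that $\nabla h$ is Lipschitz, that the models satisfy the updating rules (AC2) and (AC3), and that the $\varepsilon$-subdifferentials $\partial_\varepsilon\varphi$ are uniformly bounded on bounded subsets of $C$. Its proof uses (AC4) as well. None of these conditions was needed above. Conditions of this kind still enter the analysis of runs with finitely many serious steps [3, Theorem 2.1], which is a separate question that we do not treat.

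The remaining hypothesis of [3, Theorem 3.2], namely $\sum\lambda_k\varepsilon^k<\infty$, holds automatically under (2.1), because $\varepsilon^k\le\gamma^k\varepsilon_0$. One might nevertheless read that theorem as allowing other tolerances that satisfy this hypothesis. The proof above covers all summable tolerances without change. The following supplement covers nonsummable ones, using a weak form of the boundedness assumption of [3].

**Proposition 3.2.** *Replace (2.1) by any nonincreasing tolerances $\varepsilon_i\ge0$ with $\sum\lambda_k\varepsilon^k<\infty$. Suppose that, for some $e>0$, the map $\partial_e\varphi$ is bounded on bounded subsets of $C$. Then, under the other hypotheses of Theorem 3.1, conclusions (a)–(c) remain true.*

**Proof.** Since $\delta_k\le\varepsilon^k$, Proposition 3.1 still applies. Summability of $\{\delta_k\}$ was otherwise used only after (3.4), so it suffices to prove (3.4) without the term $\delta_k$.

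Choose $s^k\in\partial\varphi(x^k)$, which is possible because $x^k\in\operatorname{int}(\operatorname{dom}\varphi)$, and choose $g^k\in\partial\theta_k(x^k)$. The sequences $\{s^k\}$, $\{r^k\}$ and $\{d_k\}$ are bounded, and $mp_k\le\|r^k+s^k\|d_k+\varepsilon_0$. So there is $P\ge e$ with $p_k\le P$ for all $k$. By (2.6) with $z=x^k$,

$$
\beta d_k^2/\mu_k\le\theta_k(x^k)-\theta_k(x^{k+1})+\langle r^k,x^k-x^{k+1}\rangle\le\|g^k+r^k\|\,d_k. \tag{3.5}
$$

The middle expression is nonnegative, so (2.5) gives $\varphi(x^k)-\theta_k(x^k)\le P$. As $\theta_k\le\varphi$ on $H$, it follows that $g^k\in\partial_P\varphi(x^k)$. Hence

$$
(1-e/P)\,s^k+(e/P)\,g^k\in\partial_e\varphi(x^k),
$$

and $\{g^k\}$ is bounded. Now (3.5) gives $d_k=O(\mu_k)$. The function $f+l$ is Lipschitz on $\{x^k\}$, because $\{s^k\}$ is bounded. Therefore $u_{k+1}\le u_k+K'\mu_k$ for some constant $K'$, as required. ∎
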